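\documentclass[a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\def\E{\mathrm{E}}
\def\L{\mathcal{L}}
\def\W{\mathcal{W}}
\def\F{\mathcal{F}}
\def\ex{\mathcal{E}}
\def\tr{\operatorname{tr}}

\title{Tight Excess Risk Bounds for the Online Newton Method:\\
No Averaging Removes the Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The online Newton method learns a linear predictor under an exp-concave loss
with excess risk $O(d\log n/n)$. For gradient descent on strongly convex losses,
the analogous logarithm disappears once the early iterates are left out of the
average. We show that no such repair exists for the Newton method: on a suitable
distribution, \emph{every point in the convex hull of its iterates} has excess
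risk $\Omega(d\log n/n)$. We then determine how much of the logarithm can be
removed under the assumption of Mahdavi and Jin that the second moment of the
gradient dominates $\theta$ times that of the features. Averaging the last half
of the iterates gives $O(d\log(2/\theta)/n)$ with high probability, without
knowledge of $\theta$, and no averaging rule does better. The earlier bound under
this assumption was $O(d\log n/(\theta n))$.
\end{abstract}

\section{Introduction}
This paper asks whether the factor $\log n$ in the risk bounds for online
exp-concave learning is an artifact of their analysis. Let
$(x_1,y_1),\dots,(x_n,y_n)$ be independent examples from a distribution $P$, with
$x_i\in\mathbb{R}^d$, $\|x_i\|\le1$ and $y_i\in[-1,1]$. Let $\W$ be the Euclidean
unit ball. The loss $\ell(y,z)$ is $1$-Lipschitz and $\alpha$-exp-concave in the
prediction $z\in[-1,1]$, the latter meaning that $e^{-\alpha\ell(y,\cdot)}$ is
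concave. This covers margin losses as well as regression losses. We write $\ell'$
for a fixed choice of subgradient in $z$ with $|\ell'|\le1$, and set
\[
\L(w)=\E\,\ell(y,w^\top x),\qquad w_*\in\arg\min_{\W}\L,\qquad
\ex(w)=\L(w)-\L(w_*).
\]

The online Newton method of Hazan, Agarwal and Kale~\cite{hak} has regret
$O(d\log n)$. Mahdavi and Jin~\cite{mj} introduced a condition with a parameter
$\theta$, recalled below as Assumption~II. Under it they proved a high
probability bound of order $d\log n/(\theta n)$ for a modified method, and they
asked whether a finer analysis could remove the $\log n$. The bound
$O(d\log n/n)$ was later obtained for the original method with no such
condition~\cite{mzj,mehta}, along with a lower bound $\Omega(d/n)$ for all
learners~\cite{mzj}. For empirical risk minimization, the logarithm has been
removed under smoothness or curvature assumptions~\cite{kl,gs,pz}.

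For the online Newton method the question has, to our knowledge, remained open.
Lower bounds on regret~\cite{oc} do not settle it, since they are compatible with
the $i$th iterate having excess risk $O(d/i)$. The closest earlier work suggests
a positive answer. Rakhlin, Shamir and Sridharan~\cite{rss} showed that
stochastic gradient descent on a strongly convex objective can lose a factor
$\log n$ under uniform averaging, but not when only the last half of the iterates
is averaged.

We show that the answer is negative, and that the parameter of~\cite{mj} measures
the obstruction. With the best possible averaging, the worst-case excess risk of
the method is
\[
\Theta\Big(\frac dn\,\log\min\Big\{\frac1\theta,\ \frac n{d^2}\Big\}\Big).
\]
The lower bound uses the known fact that the fluctuations of a stochastic method
can push it along a flat valley of the objective (see, e.g.,~\cite{bgvv}). We
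turn this push into growth of the Newton matrix along the valley. The logarithm
is thereby stored in the preconditioner, where it slows all later iterates. The
upper bound shows that under Assumption~II half of what has been stored is
forgotten whenever the number of examples grows by a factor $O(1/\theta)$.

\section{The Algorithm}
The method has a step size $\eta$ and a smoothing parameter $a$. It starts from
$w_1=0$ and $A_0=aI$, and in round $i=1,\dots,n$ computes
\[
g_i=\ell'(y_i,w_i^\top x_i)x_i,\qquad A_i=A_{i-1}+g_ig_i^\top,\qquad
\widetilde w_{i+1}=w_i-\eta A_i^{-1}g_i .
\]
The next iterate $w_{i+1}$ is the projection of $\widetilde w_{i+1}$ onto $\W$ in
the norm $\|w\|_{A_i}=(w^\top A_iw)^{1/2}$. Let $\beta=\frac12\min(\alpha,1/8)$.
The tuning of~\cite{hak} is $\eta=1/\beta$ and $a=\eta^2/4$. The variant
of~\cite{mj} adds $x_ix_i^\top$ in place of $g_ig_i^\top$, and takes
$\eta=3/(\theta\beta)$ and $a=\eta^2d/4$.

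An \emph{averaging rule} is any rule that returns a point in the convex hull of
$w_1,\dots,w_{n+1}$. It may depend on the data and even on $P$. Our upper bound
uses the simple rule
\[
\widehat w=\frac1{\lceil n/2\rceil}\sum_{i=\lfloor n/2\rfloor+1}^nw_i .
\]

\section{Main Results}
Let $H=\E[xx^\top]$. We keep the name that the following condition has
in~\cite{mj}.

\medskip\noindent\textbf{Assumption II.} For some $\theta\in(0,1]$ and all
$w\in\W$, \ $\E[\ell'(y,w^\top x)^2xx^\top]\succeq\theta H$.
\medskip

The lower bound holds for the single regression loss
\begin{equation}\label{eq:loss}
\ell(y,z)=\tfrac12(z-y)_++\tfrac18(z-y)_+^2,\qquad \ell'(y,y)=0,
\end{equation}
which is $1$-Lipschitz and $\frac14$-exp-concave. Throughout, $c$ and $C$ are
positive absolute constants, which we do not optimize.

\begin{thm}\label{thm:lower}
Let $d\ge2$ and $a\ge\eta\ge1$. Suppose that
\[
0<\theta\le c\min\Big\{\frac1\eta,\frac a{\eta d}\Big\}^7
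\qquad\text{and}\qquad n\ge\frac{d(a+d)}{\theta^2}.
\]
For the loss~\eqref{eq:loss} there is a distribution satisfying Assumption~II
with parameter $\theta$ such that, with probability at least $4/5$,
\[
\ex(w)\ \ge\ c\,\frac{d\log(1/\theta)}n
\qquad\text{for all }w\in\operatorname{conv}\{w_1,\dots,w_{n+1}\}.
\]
\end{thm}

The next theorem gives a matching guarantee.

\begin{thm}\label{thm:upper}
Suppose that Assumption~II holds. Let $\eta\ge200/\beta$, $a=\eta^2d$, $n\ge2$
and $t>0$. With probability at least $1-9e^{-t}$,
\[
\ex(\widehat w)\ \le\ C\eta\,
\frac{d\log\big(2+\min\{1/\theta,\ n/d^2\}\big)+t}{n}.
\]
\end{thm}

\begin{cor}
Fix $\alpha\le1/4$, and let $\eta=200/\beta$ and $a=\eta^2d$. There is
$c_\alpha>0$ such that the following holds for $d\ge2$, $\theta\le c_\alpha$ and
$n\ge d^2/c_\alpha$. In the worst case over losses and distributions satisfying
Assumption~II, the expected excess risk of the best averaging rule is
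$\frac dn\log\min\{1/\theta,n/d^2\}$, up to factors depending only on $\alpha$.
\end{cor}
\begin{proof}
For the upper bound, integrate the tail in Theorem~\ref{thm:upper}. For the lower
bound, apply Theorem~\ref{thm:lower} with $\max\{\theta,\sqrt{d(a+d)/n}\}$ in
place of $\theta$.
\end{proof}

\begin{remark}
Compared with the online bound of~\cite{mj}, Theorem~\ref{thm:upper} replaces
$\theta^{-1}\log n$ by $\log(2/\theta)$, and its tuning does not involve
$\theta$. Theorem~\ref{thm:lower} also covers the original tuning of~\cite{hak}.
There, the choice $\theta=n^{-1/3}$ gives $\Omega(d\log n/n)$ once $n$ exceeds a
fixed polynomial in $d$. The projection is never active on the event we
construct, so the bound also applies to variants that differ only in how they
enforce the constraint, such as that of~\cite{wzz}. It is a statement about these
Newton methods, not about all learners or about the modified matrix
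of~\cite{mj}.
\end{remark}

\section{Analysis}
We give the main arguments here and place the supporting calculations in the
appendices. Let $\F_i$ be generated by the first $i$ examples, and put
\[
q_i(z)=g_i^\top(w_i-z),\qquad
\gamma_i=g_i^\top A_i^{-1}g_i=1-\frac{\det A_{i-1}}{\det A_i}.
\]
Expanding the square gives, for every $z$,
\begin{equation}\label{eq:energy}
\|\widetilde w_{i+1}-z\|_{A_i}^2
=\|w_i-z\|_{A_{i-1}}^2+q_i(z)^2-2\eta q_i(z)+\eta^2\gamma_i .
\end{equation}
The regret analysis of~\cite{hak} uses this identity to bound $\sum_iq_i$ from
above. Our lower bound uses it in the opposite direction.

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $k=d-1$. Number the coordinates $0,\dots,k$ and write $w=(u,v)$ with
$v\in\mathbb{R}^k$. Put $K=\theta^{-1/7}$. By the hypotheses, $K$ exceeds any
absolute constant we need, $K\ge\max\{\eta,\eta d/a\}$, and
$n\ge d(a+d)K^{14}$. Define
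\begin{gather*}
\lambda=\frac1{100},\qquad \rho=\sqrt{\frac{kaK^4}n},\qquad
h=\frac{16\eta\rho}a,\qquad \delta=\frac h{n^5},\qquad
T=\Big\lceil\frac n{K^2}\Big\rceil,\\
p=4K\rho h=\frac{64\eta kK^5}n,\qquad M_*=10^{-8}\eta k\log K,\qquad
\epsilon=\frac{M_*}{20\eta n}.
\end{gather*}
We have $\rho\le K^{-5}$ and $h\le16\rho$, so $\rho$, $h$ and $p$ are at most
$1/100$. Also $\epsilon\le p$ and $\delta\le h/8$. Finally,
\begin{equation}\label{eq:small}
h^2(ka+\rho^2n)\le\frac{512\,\eta^2k^2K^8}{n}\le\frac a{100}.
\end{equation}

Draw independently a uniform index $j\in\{1,\dots,k\}$, a uniform sign $\zeta$
and a uniform $\sigma\in[0,h]$. The distribution $P$ mixes four kinds of
examples.
\begin{center}
\begin{tabular}{lllll}
kind & probability & $x$ & $y$ & residual $w^\top x-y$\\\hline
wedge & $1-1/K-p-\epsilon$ & $\rho(\zeta e_j+\sigma e_0)$ & $\rho\sigma$
 & $\rho(\zeta v_j-\sigma(1-u))$\\
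shake & $1/K$ & $\rho\zeta e_j$ & $-\rho\delta$ & $\rho(\zeta v_j+\delta)$\\
wall & $p$ & $-\lambda e_0$ & $0$ & $-\lambda u$\\
pull & $\epsilon$ & $-\lambda e_0$ & $-2\lambda$ & $\lambda(2-u)$
\end{tabular}
\end{center}
An example is \emph{active} at $w$ if its residual is positive. In that case
$\ell'\in[\frac12,1]$, and otherwise $\ell'=0$.

The rare pull examples draw the iterate towards $e_0$. The shake examples keep
$v$ oscillating, and each active wedge example pushes the iterate slightly away
from $e_0$. These pushes add up to order $\eta k\log K$. The wall absorbs them
with gradients of constant size, whose squares enter $M_i:=(A_i)_{00}$. Once
$M_i$ reaches $M_*$, the pull examples are too few to move the iterate far.

\begin{lemma}\label{lem:dist}
The distribution $P$ satisfies Assumption~II with parameter $\theta$. Moreover
$w_*=e_0$, and $\ex(u,v)\ge\lambda\epsilon(1-u)/2$ on $\W$.
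\end{lemma}

Let $S_i$ be the number of pull examples among the first $i$, and let
\[
\xi_i=2\rho h-\tfrac1{400}\mathbf 1\{\text{example $i$ is a wall example}\}.
\]
Call round $i$ \emph{regular} if $\eta S_l\le M_l$ for all $l\le i$, and the sum
of the $\xi_l$ over every subinterval of $\{1,\dots,i\}$ is at most $a/(20\eta)$.
Round $0$ is regular.

\begin{lemma}\label{lem:box}
If $i\le n$ and round $i-1$ is regular, then for all $1\le l\le i$,
\[
w_{l+1}=\widetilde w_{l+1},\qquad |u_{l+1}|\le\tfrac18,\qquad
\|v_{l+1}\|_\infty\le\tfrac h2,\qquad |(A_lw_{l+1})_0|\le\tfrac1{10}M_l .
\]
\end{lemma}

\begin{lemma}\label{lem:walk}
With probability at least $19/20$, the sum of the $\xi_l$ over every subinterval
of $\{1,\dots,n\}$ is at most $a/(20\eta)$.
\end{lemma}

\begin{lemma}\label{lem:grow}
The probability that round $T$ is regular and $M_T<M_*$ is at most $1/20$.
\end{lemma}

We first deduce the theorem and then prove Lemma~\ref{lem:grow}, which is the
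main step. By Markov's inequality,
\[
\Pr(\eta S_T>a)\le\frac{\eta\epsilon T}a\le\frac{\log K}K\le\frac1{20},\qquad
\Pr(\eta S_n>M_*)\le\frac1{20}.
\]
With probability at least $4/5$, these two events and the bad events of
Lemmas~\ref{lem:walk} and~\ref{lem:grow} all fail. Then round $T$ is regular,
because $M_l\ge a$, and hence $M_T\ge M_*$. Since $M_l$ is nondecreasing, round
$n$ is regular too. By Lemma~\ref{lem:box} every iterate has $u\le1/8$, and so
does every convex combination of iterates. By Lemma~\ref{lem:dist} its excess
risk is at least $7\lambda\epsilon/16\ge c\,d\log(1/\theta)/n$. \qed

\begin{proof}[Proof of Lemma~\ref{lem:grow}]
We may assume $a<M_*$, since otherwise the event is empty. Let $\tau$ be the
first round $i\le T$ that is irregular or has $M_i\ge M_*$, with $\tau=T$ if
there is none. It suffices to show that $\Pr(\tau=T)\le1/20$.
Lemma~\ref{lem:box} applies with $i=\tau$, and $M_\tau\le M_*+1\le2M_*$.

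\emph{The total push is $O(M_*)$.} Let $F=\sum_{i\le\tau}(g_{i,0})_+$ and
$N=\sum_{i\le\tau}(-g_{i,0})_+$. Only wedge examples contribute to $F$, and only
wall and pull examples contribute to $N$. Each nonzero term of $N$ is at least
$\lambda/2$, so $N\le(2/\lambda)M_\tau\le400M_*$. In the absence of projections,
\begin{equation}\label{eq:dual}
A_i\widetilde w_{i+1}=A_{i-1}w_i-c_ig_i,\qquad
c_i=\eta-g_i^\top w_i\in[\eta/2,2\eta].
\end{equation}
Therefore $-M_\tau/10\le(A_\tau w_{\tau+1})_0\le2\eta N-\eta F/2$, which gives
$F\le1601M_*$.

\emph{The push controls $\sum_iq_i$.} Write $q_i=q_i(e_0)$. Wall and pull
examples contribute at most $\frac98N\le450M_*$ to $\sum_{i\le\tau}q_i$. For the
other kinds, condition on $\F_{i-1}$ and on the index $j$, on the event
$\{\tau\ge i\}\in\F_{i-1}$. Write $w_i=(u,v)$ and $s_j=|v_j|/(1-u)$, so that
$\frac89|v_j|\le s_j\le\frac87|v_j|\le h$. A wedge example is active exactly when
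$\zeta v_j>0$ and $\sigma<s_j$. An active wedge or shake example has
$q_i\le\rho|v_j|$. The expected contribution of these two kinds to $q_i$ is thus
at most
\[
\rho|v_j|\Big(\frac{s_j}{2h}+\frac1K\Big)
\le\frac{2\rho v_j^2}h+\frac{\rho h}{K^2}.
\]
On the other hand, wedge examples have probability at least $1/2$, so the
conditional mean of $(g_{i,0})_+$ is at least
\[
\frac12\cdot\frac1{2h}\int_0^{s_j}\frac{\rho\sigma}2\,d\sigma
=\frac{\rho s_j^2}{16h}\ge\frac{\rho v_j^2}{21h}.
\]
Since $T\rho h/K^2\le32\eta k$, we obtain
\[
\E\sum_{i\le\tau}q_i\le450M_*+42\,\E F+32\eta k\le67692M_*+32\eta k .
\]

\emph{The sum $\sum_iq_i$ controls the determinant.} The block of $A_\tau$ on the
coordinates $1,\dots,k$ is diagonal, with trace at most $ka+\rho^2n$. By
Lemma~\ref{lem:box} and~\eqref{eq:small},
$\|w_{\tau+1}-e_0\|^2_{A_\tau}\le2(\frac98)^2M_\tau+a/200\le6M_*$. Summing
\eqref{eq:energy} with $z=e_0$ gives
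$\eta^2\sum_{i\le\tau}\gamma_i\le6M_*+2\eta\sum_{i\le\tau}q_i$. Hence
\begin{equation}\label{eq:gamma}
\E\sum_{i\le\tau}\gamma_i\le k\,(0.002\log K+64).
\end{equation}

\emph{The determinant must grow.} In every round, an active shake example with
index $j$ arrives with conditional probability at least $1/(2Kk)$. Their number
up to round $T$ therefore dominates a binomial variable with mean at least
$n/(2K^3k)$. By Chebyshev's inequality and a union bound, all $k$ counts are at
least $n/(4K^3k)$, except with probability $8k^2K^3/n\le1/100$. In that case
$A_T\succeq aI+\frac{aK}{16}\sum_{j\ge1}e_je_j^\top$. As $\gamma_i\le1/2$,
\[
\sum_{i\le T}\gamma_i\ge\frac12\log\frac{\det A_T}{\det A_0}
\ge\frac k2\log\frac K{16}.
\]
Markov's inequality and~\eqref{eq:gamma} now give, for large $K$,
\[
\Pr(\tau=T)\le\frac1{100}+\frac{0.004\log K+128}{\log(K/16)}\le\frac1{20}.
\qedhere
\]
\end{proof}

\begin{remark}
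The distribution is easy for empirical risk minimization. At $e_0$, every example
attains its least loss over $\W$ up to $\rho\delta$. If the sample contains one
pull example, every empirical minimizer $w=(u,v)$ therefore has
$\lambda(1-u)/2\le n\rho\delta$. Hence
$\ex(w)\le\|w-e_0\|\le\sqrt{2(1-u)}\le2/n^2$. This happens with probability at
least $1-e^{-\epsilon n}\ge1-\theta^{cd}$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:upper}}
Let $f_i(w)=\ell(y_i,w^\top x_i)$. We use Lemma~3 of~\cite{hak}, whose proof
applies to subgradients: for $w,z\in\W$ and $g=\ell'(y_i,w^\top x_i)x_i$,
\begin{equation}\label{eq:hak}
f_i(z)\ge f_i(w)+g^\top(z-w)+\tfrac\beta2\big(g^\top(z-w)\big)^2 .
\end{equation}
Combine this with~\eqref{eq:energy}, with
$\gamma_i\le\log(\det A_i/\det A_{i-1})$, and with the fact that projection does
not increase the distance to $z$. For all $m\le N$ and $z\in\W$, with sums over
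$m<i\le N$, we get
\begin{multline}\label{eq:master}
\|w_{N+1}-z\|_{A_N}^2+(\eta\beta-1)\sum q_i(z)^2
+2\eta\sum\big(f_i(w_i)-f_i(z)\big)\\
\le\|w_{m+1}-z\|^2_{A_m}+\eta^2\log\frac{\det A_N}{\det A_m}.
\end{multline}
Next, apply~\eqref{eq:hak} at the midpoint of $z$ and $w_*$, once towards each
endpoint. Adding the two inequalities and using Assumption~II gives
\begin{equation}\label{eq:growth}
\ex(z)\ge\tfrac14\beta\theta\,(z-w_*)^\top H(z-w_*).
\end{equation}

Put
\[
\kappa=\lceil4/\theta\rceil,\qquad V_m=\|w_{m+1}-w_*\|^2_{A_m},\qquad
D_s=\eta^2\big(d\log(5\kappa/\theta)+5d+s\big).
\]
The next two lemmas are concentration estimates of a standard kind;
compare~\cite{mehta,tropp}.

\begin{lemma}\label{lem:scalar}
Let $s>0$, fix $N\le n$, and take sums over $m<i\le N$. Each of the following
holds with probability at least $1-e^{-s}$.
\begin{enumerate}
\item[(a)] For a given stopping time $m\le N$,
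$\ 2\eta\sum(f_i(w_i)-f_i(w_*))\ge\eta\sum\ex(w_i)-\eta^2s$.
\item[(b)] For fixed $m$ and a given $\F_m$-measurable $z\in\W$,
$\ 2\eta\sum(f_i(z)-f_i(w_*))\le3\eta(N-m)\ex(z)+\eta^2s$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:matrix}
There is an event $\mathcal A$ of probability at least $1-2e^{-t}$ on which, for
all $1\le m\le N\le\min(\kappa m,n)$,
\[
A_m\preceq\tfrac14D_tI+2mH\qquad\text{and}\qquad
\eta^2\log\frac{\det A_N}{\det A_m}\le D_t .
\]
\end{lemma}

The usual analysis lets $V_m$ grow like $d\log m$. The following contraction
prevents this. Its proof applies~\eqref{eq:master} to the points of a sublevel
set of the risk, and not only to $w_*$.

\begin{lemma}\label{lem:contract}
Let $\kappa\le N\le n$, $m=\lceil N/\kappa\rceil$ and $s\ge t$. On $\mathcal A$,
outside an event of probability $3e^{-s}$, we have $V_N\le\frac12V_m+7D_s$.
\end{lemma}
\begin{proof}
Write $D=D_s$ and $Q(z)=\sum_{m<i\le N}q_i(z)^2$. Define the $\F_m$-measurable
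objects
\[
Z=V_m+2D,\qquad r=\frac Z{\eta(N-m)},\qquad
\mathcal C=\{z\in\W:\ex(z)\le r\}.
\]
The symmetric convex set $\mathcal C-\mathcal C$ contains $\mathcal C-w_*$. By
the volume argument, there is a set $\mathcal N\subseteq\mathcal C$ of at most
$9^d$ points with $\mathcal C\subseteq\mathcal N+\frac14(\mathcal C-\mathcal C)$.
Let $\tau$ be the first $i\in(m,N]$ with $w_i\in\mathcal C$, and $\tau=N+1$ if
there is none. Then $\tau-1$ is a stopping time. We apply
Lemma~\ref{lem:scalar}(a) from $m$ and from $\tau-1$, and
Lemma~\ref{lem:scalar}(b), with $s+3d$ in place of $s$, to each point of
$\mathcal N$. The total failure probability is at most $3e^{-s}$, and each
additive error is at most $D$.

Taking $z=w_*$ in~\eqref{eq:master} gives
\[
199\,Q(w_*)+\eta\sum_{m<i\le N}\ex(w_i)\le Z,
\]
so $\tau\le N$. Since $m\le2N/\kappa\le\theta N/2$, we have $m\le\theta(N-m)$.
For $z\in\mathcal C$, Lemma~\ref{lem:matrix} and~\eqref{eq:growth} then give
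\[
\|z-w_*\|_{A_m}^2\le D+\frac{8mr}{\beta\theta}\le D+\frac{8Z}{200}\le Z .
\]
For $z\in\mathcal N$, inequality~\eqref{eq:master} and both parts of
Lemma~\ref{lem:scalar} yield
\[
199\,Q(z)\le(2V_m+2Z)+D+D+(3Z+D)\le7Z .
\]
Because $g_i^\top(z-w_*)=q_i(w_*)-q_i(z)$, every $z\in\mathcal N$ satisfies
\[
\|z-w_*\|^2_{A_N}\le\|z-w_*\|^2_{A_m}+2Q(w_*)+2Q(z)\le D+\frac{24Z}{199}.
\]
Let $\Gamma=\max_{z\in\mathcal C}\|z-w_*\|_{A_N}$. The covering property gives
$\Gamma\le(D+24Z/199)^{1/2}+\Gamma/2$, so $\Gamma^2\le4D+Z/2$. Finally,
$V_{\tau-1}\le\Gamma^2$, and~\eqref{eq:master} from round $\tau-1$ gives
$V_N\le\Gamma^2+2D\le\frac12V_m+7D$.
\end{proof}

To finish, let $n_0=\lfloor n/2\rfloor$ and $n_{j+1}=\lceil n_j/\kappa\rceil$,
stopping at the first $J$ with $n_J<\kappa$. Comparing determinant and trace
gives
\begin{equation}\label{eq:det}
\log(\det A_N/\det A_0)\le d\log\big(1+N/(ad)\big).
\end{equation}
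So~\eqref{eq:master} and Lemma~\ref{lem:scalar}(a), from round $0$, show that
$V_{n_J}\le D_t$ except with probability $e^{-t}$. Applying
Lemma~\ref{lem:contract} with $N=n_j$ and $s=t+j$ for each $j<J$, we obtain
\[
V_{n_0}\le D_t+7\sum_{j\ge0}2^{-j}(D_t+\eta^2j)\le18D_t .
\]
Since $n\le\kappa n_0$, one more use of~\eqref{eq:master} and
Lemmas~\ref{lem:scalar}(a) and~\ref{lem:matrix} gives
$\eta\sum_{n_0<i\le n}\ex(w_i)\le20D_t$. By convexity,
$\ex(\widehat w)\le40D_t/(\eta n)$. The total failure probability is at most
$(4+3\sum_{j\ge0}e^{-j})e^{-t}\le9e^{-t}$. This proves the theorem when
$1/\theta\le n/d^2$.

Otherwise, apply~\eqref{eq:master} and Lemma~\ref{lem:scalar}(a) on $(0,n_0]$ and
on $(n_0,n]$, and use~\eqref{eq:det}. With probability at least $1-2e^{-t}$,
\[
\eta\sum_{n_0<i\le n}\ex(w_i)\le a+\eta^2d\log(1+n/d^2)+2\eta^2t,
\]
and convexity again gives the claim. \qed

\section{Conclusions and Future Work}
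The logarithm in the excess risk of the online Newton method belongs to its
iterates, so neither a finer analysis nor a better average can remove it in
general. Under Assumption~II it shrinks to $\log(1/\theta)$, and no further.

Two questions remain. Our wall relies on a kink in the loss, and we do not know
whether the lower bound holds for a fixed smooth loss. Also,
Theorem~\ref{thm:lower} requires $a\ge\eta$ and a matrix that never forgets a
gradient. It would be interesting to know whether a method that discounts old
gradients attains $O(d/n)$ without Assumption~II.

\appendix
\section*{Appendix A. Proof of Lemma~\ref{lem:dist}}
Pull examples are active at every $w\in\W$. For each $j$, so is the shake example
with at least one of the two signs. Hence
\[
\E[\ell'(y,w^\top x)^2xx^\top]\succeq\frac{\epsilon\lambda^2}4e_0e_0^\top
+\frac{\rho^2}{8Kk}\sum_{j\ge1}e_je_j^\top .
\]
By the symmetry of $\zeta$, the matrix $H$ is diagonal. Its entries satisfy
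$H_{jj}\le\rho^2/k$ for $j\ge1$, and
$H_{00}\le\rho^2h^2+\lambda^2(p+\epsilon)\le3\lambda^2p$. So Assumption~II holds
with parameter $\min\{1/(8K),\epsilon/(12p)\}$. This is at least $K^{-7}=\theta$
for large $K$, because $\epsilon/p\ge c/(\eta K^5)\ge cK^{-6}$.

The wedge and wall losses vanish at $e_0$. The expected shake loss is a convex
even function of $v$, so it is least at $v=0$. The pull loss at $(u,v)$ exceeds
its value at $e_0$ by at least $\lambda(1-u)/2$. \qed

\section*{Appendix B. Proof of Lemma~\ref{lem:box}}
We use induction on $i$, so the conclusions may be assumed for $l<i$. Let
$\widetilde w_1=0$, $Y_l=A_l\widetilde w_{l+1}$ and $B_{l,j}=(A_l)_{jj}$.
By~\eqref{eq:dual}, $Y_l=Y_{l-1}-c_lg_l$ for $l\le i$. The off-diagonal entries
of $A_l$ vanish outside row and column $0$, and $|(A_l)_{0j}|\le hB_{l,j}$.

We claim that $|Y_{l,j}|\le\frac38hB_{l,j}$ for all $l\le i$ and $j\ge1$.
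Coordinate $j$ changes in round $l$ only if an active wedge or shake example with
index $j$ arrives. If its sign is $\zeta$, then $\zeta v_{l,j}\ge-h/8$. As
$|u_l|\le1/8$,
\[
\zeta Y_{l-1,j}=\zeta B_{l-1,j}v_{l,j}+\zeta(A_{l-1})_{0j}u_l
\ge-\tfrac14hB_{l-1,j}.
\]
The update lowers $\zeta Y_{l-1,j}$, by at most $2\eta\rho=ah/8$. Since $B_{l,j}$
is nondecreasing and at least $a$, the claim follows.

Write $\widetilde w_{l+1}=(u,v)$, where $0\le l\le i$. The claim
and~\eqref{eq:small} give
\begin{equation}\label{eq:approx}
\|v\|_\infty\le h\big(\tfrac38+|u|\big),\qquad
|Y_{l,0}-M_lu|\le\tfrac a{100}\big(\tfrac38+|u|\big).
\end{equation}
For $l<i$, the last bound is at most $a/200$.

\emph{Upper bound on $Y_{i,0}$.} Only active wall and pull examples raise this
coordinate, each by at most $2\eta\lambda$. If $l\le i$ is the last round with an
active wall example, then $u_l<0$, so $Y_{l-1,0}\le a/200$. If there is no such
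round, we start from $Y_0=0$. In both cases,
\[
Y_{i,0}\le\frac a{200}+2\eta\lambda(1+S_i)\le\frac{M_i}{10},
\]
because $\eta(1+S_i)\le2\eta+\eta S_{i-1}\le3M_i$.

\emph{Lower bound on $Y_{i,0}$.} Let $l\le i$ be the last round with $u_l\ge0$.
It exists because $u_1=0$, and $Y_{l-1,0}\ge-a/200$. Any round lowers the
coordinate by at most $2\eta\rho h\le a/50$. In a round $l'$ with $l<l'<i$, a
wall example is active and raises it by at least $\eta\lambda/4$. So the change
in such a round is at least $-\eta\xi_{l'}$. Treating rounds $l$ and $i$
separately and using regularity,
\[
Y_{i,0}\ge-\frac a{200}-\frac{2a}{50}-\frac a{20}\ge-\frac{M_i}{10}.
\]

Now~\eqref{eq:approx} with $l=i$ gives
$|u|\le\frac1{10}+\frac1{100}(\frac38+|u|)$. Hence $|u|\le1/8$ and
$\|v\|_\infty\le h/2$. Since $kh^2\le1/100$ by~\eqref{eq:small}, the point
$\widetilde w_{i+1}$ lies in $\W$ and is not moved by the projection. \qed

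\section*{Appendix C. Proof of Lemma~\ref{lem:walk}}
The $\xi_l$ are independent, and for $K\ge400$,
\[
\E e^{K\xi_l}=e^{p/2}\big(1-p(1-e^{-K/400})\big)\le1 .
\]
Put $b=Ka/\eta\ge\max(K,d)$. By the maximal inequality for nonnegative
supermartingales, the partial sums from a fixed starting round ever exceed
$a/(20\eta)$ with probability at most $e^{-b/20}$. All terms other than those of
wall examples are positive. It therefore suffices to consider intervals that
start at round $1$ or just after a wall example. By independence, the failure
probability is at most $(1+pn)e^{-b/20}\le(1+64b^7)e^{-b/20}\le1/20$. \qed

\section*{Appendix D. Proof of Lemma~\ref{lem:scalar}}
Fix $w\in\W$ and let $X=f_i(w)-f_i(w_*)$, so that $|X|\le2$. Concavity of
$e^{-2\beta f_i}$ gives
\[
f_i\Big(\frac{w+w_*}2\Big)-f_i(w_*)\le\frac X2-\frac{\log\cosh(\beta X)}{2\beta}
\le\frac X2-\frac{\beta X^2}8 .
\]
The left side has nonnegative mean, so $\E X^2\le4\ex(w)/\beta$. Using
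$e^z\le1+z+z^2$ for $|z|\le1$, we get
\[
\E\exp\big(\tfrac\beta8(\tfrac12\ex(w)-X)\big)\le1,\qquad
\E\exp\big(\tfrac\beta8(X-\tfrac32\ex(w))\big)\le1 .
\]
Apply these conditionally on $\F_{i-1}$ in each round $m<i\le N$, the first with
$w=w_i$ and the second with $w=z$. Markov's inequality gives both statements with
additive error $16\eta s/\beta\le\eta^2s$. \qed

\section*{Appendix E. Proof of Lemma~\ref{lem:matrix}}
We use the following consequence of Lieb's theorem~\cite{tropp}. For a fixed
symmetric matrix $B$ and a bounded random symmetric matrix $X$,
\[
\E\tr\exp(B+X)\le\tr\exp(B+\log\E e^X).
\]
Let $X_i=g_ig_i^\top\preceq I$ and $\bar X_i=\E[X_i\mid\F_{i-1}]$, so that
$\theta H\preceq\bar X_i\preceq H$. Conditionally on $\F_{i-1}$, we have
$\log\E e^{X_i}\preceq2\bar X_i$ and $\log\E e^{-X_i}\preceq-\frac12\bar X_i$.
Hence
\[
\tr\exp\sum_{i\le m}(X_i-2\bar X_i)\qquad\text{and}\qquad
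\tr\exp\sum_{i\le m}(\tfrac12\bar X_i-X_i)
\]
are supermartingales that start at $d$. Put $b=d+t$. Except with probability
$2de^{-b}\le2e^{-t}$, neither ever exceeds $e^b$. Then, for all $m$,
\[
A_m\preceq(a+b)I+2mH,\qquad \theta mH\preceq2A_m+2bI .
\]
The first claim follows from $4(a+b)\le D_t$. For the second, use
$aI\preceq A_m$ and $N\le\kappa m$ to get
\[
A_N\preceq(a+b)I+\frac{4\kappa}\theta(A_m+bI)
\preceq\frac{5\kappa}\theta\Big(1+\frac ba\Big)A_m .
\]
So $\log(\det A_N/\det A_m)\le d\log(5\kappa/\theta)+db/a\le D_t/\eta^2$. \qed

\end{document}
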